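# Inverting Min-Sum Products of Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-sum product of two $n\times n$ matrices with independent uniform entries can be computed in $O(n^2\log n)$ expected time, because only the small entries of the factors matter. We ask whether the factors can be recovered from the product, and how much of the product must be seen. For the same distribution we give a deterministic algorithm that reads exact entries of the product adaptively. With high probability it reads $(\frac12+o(1))(n\ln n)^{3/2}$ entries, runs in $O(n^2\log^2 n)$ time, and outputs the whole product. It also recovers almost all factor entries that contribute to the product, up to the unavoidable symmetries. The constant $\frac12$ is optimal for recovering the product, even when one factor is given. These results extend to inner dimensions $n^\epsilon\le d\le n^{2-\epsilon}$. For $n^\epsilon\le d\le n$ we also find, with high probability, an exact factorization with inner dimension $d$, a task that is NP-hard in the worst case.

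## 1 Introduction

Min-sum matrix product (MSP) is the operation that eliminates a variable from a chain in MAP inference, and an intermediate vertex from a shortest path. If $A$ is $n\times d$ and $B$ is $d\times n$, their product $C=A\otimes B$ has entries

$$C_{ik}=\min_j\,(A_{ij}+B_{jk}).$$

An index $j$ attaining the minimum is a *witness* of the position $(i,k)$. We then call $A_{ij}$ and $B_{jk}$ the *witness entries* of $(i,k)$. An entry of $A$ or $B$ is *visible* if it is a witness entry of some position.

Felzenszwalb and McAuley [5] showed that, for $d=n$ and i.i.d. uniform entries, $C$ can be computed in $O(n^2\log n)$ expected time. Their analysis implies that only $O(n^{3/2}\sqrt{\log n})$ entries are visible. So the $n^2$ entries of $C$ are highly redundant, although the inner dimension is not small. This suggests running the computation backwards. Can the visible entries be found from $C$? How many entries of $C$ does one need to read in order to know the others?

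Some ambiguity is unavoidable. The product does not change if we permute the inner indices, or if we add a constant to column $j$ of $A$ and subtract it from row $j$ of $B$. Recovery of the factors is always meant up to these symmetries.

Throughout, we fix $0<\epsilon<1$ and assume that $n^\epsilon\le d\le n^{2-\epsilon}$ and that the entries of $A$ and $B$ are independent and uniform on $[0,1]$. Algorithms are given $n$ and $d$, read entries of $C$ exactly, and add, subtract and compare numbers in unit time. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Our main result is that the number of entries needed to recover $C$ has a sharp threshold at

$$Q=\tfrac12\,n\sqrt d\;\ln d\;\sqrt{\ln(n^2/d)}.$$

- A deterministic algorithm w.h.p. reads $(1+o(1))Q$ entries and outputs $C$, together with a $1-o(1)$ fraction of the visible entries, in $O(n^2\log n+nd\log^2n)$ time (Theorems 1 and 2).
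- If $d\le n$, the recovered entries can w.h.p. be extended, within the same time bound, to an exact factorization of $C$ with inner dimension $d$ (Theorem 3).
- For fixed $\delta>0$, any algorithm that reads at most $(1-\delta)Q$ entries outputs $C$ with probability $o(1)$, even if it is given $B$ and unlimited time (Theorem 4).

Adaptivity is essential, since positions fixed in advance must cover almost all of $C$ (Corollary 1). The algorithms do not depend on infinite precision. They also work when the entries are uniform random integers with at least $13\log_2 n$ bits (Section 3.5).

### 1.1 Related Work

Our starting point is [5], which improved, for uniform entries, the $O(n^{2.5})$ expected time bound of McAuley and Caetano [12]. In the worst case, Alman and Vassilevska Williams [1] recently obtained truly subcubic time. These papers concern the forward problem.

The inverse problem is called tropical matrix factorization, and the least possible inner dimension is the Barvinok rank. The problem is easy for $d\le2$ and NP-hard in general [4]. Shitov [13] showed that it is NP-hard for every fixed $d\ge 8$. Heuristics for approximate factorization are used in data analysis [9]. Grigoriev, Monico and Shpilrain [7] base a signature scheme on the hardness of the problem. Our theorems are asymptotic and need a large range of entries, so we make no claim about concrete parameters for that scheme. We know of no earlier polynomial time recovery guarantee for random factors of polynomially large inner dimension.

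For ordinary matrices of rank $d\le n$, adaptive completion was studied by Krishnamurthy and Singh [10]. In that setting $\Omega(nd)$ entries are necessary by a count of parameters. For random min-sum products, $\sqrt d$ takes the place of $d$, up to logarithms.

Boolean analogues of our problem include sparse Boolean matrix factorization [2] and recovering the cliques of a random intersection graph [6]. As in those problems, we have to separate many overlapping blocks. Numerical values make the first separation easy. Our main difficulty is that we read only a small part of the matrix, while some visible entries affect just one position.

We borrow three ideas. Our lower bounds on unknown entries are the residuals of min-plus algebra [3]. Accepting a value once two measurements agree is the principle of verification-based decoding [11]. The doubling of a threshold, and the use of row and column minima, follow Sections 3.2 and 3.3 of [5].

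## 2 Hidden Variables and Min-Sum Matrix Product

Consider a chain of three variables with pairwise potentials $A$ and $B$. The entry $C_{ik}$ is the optimal energy when the outer variables are clamped to $i$ and $k$. Our problem is to learn the potentials from such energies, without ever observing the middle variable.

We multiply all entries by $D=\sqrt d$, so from now on they are uniform on $[0,D]$. Let

$$L=\ln n,\qquad T=4\sqrt L,\qquad \lambda=L^{5/4},\qquad \tau=\sqrt{\ln(n^2/d)}.$$

Then $e^{-\tau^2/2}=D/n$ and $Q=nD\tau\ln D=\Theta(nDL^{3/2})$. Define $t>0$ by

$$n^2e^{-t^2/2}=Q. \tag{1}$$

We have $t^2=\tau^2-2\ln(\tau\ln D)$. Thus $t<\tau$, $\tau-t=o(1)$, $t=\Theta(\sqrt L)$ and $2\tau<T$. Both $D$ and $n/D$ are at least $n^{\epsilon/2}$. We assume that $n$ is large, and constants may depend on $\epsilon$. Each statement about rows of $A$ has a symmetric version about columns of $B$, which we use without further comment.

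**Lemma 1** *With probability 1, every position has a unique witness, and the following hold for all $i\ne i'$, $k\ne k'$ and $j$.*

*(a) $C_{ik}-B_{jk}=C_{ik'}-B_{jk'}$ if and only if $j$ is the witness of both $(i,k)$ and $(i,k')$.*

*(b) $C_{ik}-C_{i'k}=C_{ik'}-C_{i'k'}$ if and only if the four positions have the same witness.*

*Proof:* Almost surely no nonzero integer linear form in the entries of $A$ and $B$ vanishes. This gives uniqueness. It also shows that each equation holds only if it becomes an identity when entries of $C$ are replaced by sums of their witness entries.

In (a), the terms from column $k$ of $B$ cancel only if the witness of $(i,k)$ is $j$, and likewise for $k'$. In (b), the terms from a row of $A$ cancel only if the two positions in that row have the same witness, and likewise for a column of $B$. The converses are immediate. □

Call a row of $A$ *typical* if, for all $s\in[0,T]$, the number of its entries that are at most $s$ is within $D^{2/3}$ of $sD$.

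**Lemma 2** *Each row of $A$ is typical with probability $1-n^{-\omega(1)}$. Given a typical row $i$, the entries $C_{i1},\dots,C_{in}$ are independent, and uniformly for $s\in[0,T]$,*

$$P(C_{ik}>s)=\bigl(1+O(D^{-1/4})\bigr)\,e^{-s^2/2}. \tag{2}$$

*Proof:* The number of entries at most $s$ is binomial with mean $sD$. The first claim follows from Chernoff bounds on a grid of spacing $1/D$ and monotonicity in $s$.

Given row $i$, each $C_{ik}$ depends only on column $k$ of $B$. We have $P(C_{ik}>s)=\prod_j(1-z_j)$, where $z_j=(s-A_{ij})_+/D\le T/D$. For a typical row,

$$\sum_j z_j=\frac1D\int_0^s\#\{j:A_{ij}\le u\}\,du=\frac{s^2}2+O(TD^{-1/3}).$$

Hence $\sum_jz_j^2=O(T^3/D)$, and (2) follows by taking logarithms. □

By (2) and the union bound, w.h.p. all entries of $C$ are at most $T$, and so are all visible entries. By Chernoff bounds, w.h.p. every row of $A$ is typical, and every column of $A$ has $O(nT/D)$ entries at most $T$ and has minimum at most 1. We assume these events and their symmetric versions when analyzing a run of the algorithm. In particular, $A$ has $O(DT)$ visible entries in each row, $O(nT/D)$ in each column, and $O(nDT)$ in total.

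Write $C^{(j)}_{ik}=\min_{j'\ne j}(A_{ij'}+B_{j'k})$. This quantity does not depend on $A_{ij}$ or $B_{jk}$. It is at least $C_{ik}$, so (2) is a lower bound for its tail.

## 3 The Algorithm

The algorithm keeps a set of positions that have been read and a set of *known* entries of $A$ and $B$. Its first step fixes a labeling of the inner indices and a shift for each one. Later decisions do not depend on the shifts, and the analysis does not depend on the order of the labels. We can therefore describe everything in terms of the true values.

We maintain

$$\begin{aligned}
U_{ik}&=\min\{A_{ij}+B_{jk}: A_{ij}\text{ and }B_{jk}\text{ known}\},\\
\alpha_{ij}&=\max\{C_{ik}-B_{jk}:(i,k)\text{ read},\ B_{jk}\text{ known}\},\\
\beta_{jk}&=\max\{C_{ik}-A_{ij}:(i,k)\text{ read},\ A_{ij}\text{ known}\},
\end{aligned}$$

with $\min\varnothing=\infty$ and $\max\varnothing=-\infty$. Always $U\ge C$, $\alpha\le A$ and $\beta\le B$. Over time $U$ decreases, while $\alpha$ and $\beta$ increase. Let $a(j)$ and $b(j)$ be the smallest known entries in column $j$ of $A$ and row $j$ of $B$.

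When the maximum defining $\alpha_{ij}$ is attained at two different $k$, we declare $A_{ij}$ known, with value $\alpha_{ij}$. We treat $B_{jk}$ in the same way. After each read we apply this rule until nothing changes. By Lemma 1(a), the rule declares only visible entries and gives them correct values. Conversely:

> $(*)$ If two read positions $(i,k)$ and $(i,k')$ have witness $j$, and $B_{jk}$ and $B_{jk'}$ are known, then $A_{ij}$ is known.

Call a read *useful* if exactly one witness entry of the position is known just before the read. Charge the read to the other witness entry. By $(*)$ no entry is charged more than twice. So there are only $O(nDT)=o(Q)$ useful reads. The algorithm, shown in Figure 1, is arranged so that nearly all of its other reads fall on entries of $C$ larger than $t$.

```
Algorithm 1  Recover C and the small entries of A and B
 1: Seed                                        (Section 3.1)
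 2: s := 2
 3: while 2s < t do
 4:     Sweep(2s, ⌈λ D exp(2s²)⌉)
 5:     s := 2s − 1
 6: Sweep(t, n)
 7: for all (i,j) do
 8:     if A_ij is unknown and α_ij + b(j) < t then Check(i,j)
 9: repeat lines 7–8 with the roles of A and B exchanged
10: output the values read, and U_ik at each unread position

Sweep(θ, m)
    for each unread (i,k) with (k − i) mod n < m do
        if U_ik > θ then read (i,k)

Check(i,j)
    while some unread (i,k) has B_jk known do
        choose such a k maximizing U_ik − B_jk
        u := U_ik
        read (i,k)
        if C_ik = u then return
```

Figure 1: Seeding finds the smallest entries of the factors. Each sweep in the loop nearly doubles the level up to which they are known. Checking corrects the remaining errors in $U$.

**Theorem 1** *W.h.p. Algorithm 1 outputs $C$, and at termination both witness entries of every unread position are known. The known entries include all entries of $A$ and $B$ that are at most $t-1$, and these form a $1-o(1)$ fraction of the visible entries.*

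*Proof:* Lemmas 3 and 4 below show that all entries at most $t-1$ are known after line 6. From then on, every unread position has $C_{ik}\le U_{ik}\le t$.

Let $(i,k)$ be unread at termination, with witness $j$. One witness entry, say $B_{jk}$, is at most $t/2\le t-1$. If $A_{ij}$ were unknown, Lemma 5 would give $U_{ik}\le\alpha_{ij}+B_{jk}\le C_{ik}$. Since the witness is unique, this is possible only when both witness entries are known. So both are known and $U_{ik}=C_{ik}$.

By typicality, $(2+o(1))nD\tau$ entries are at most $t-1$, and $O(nD)$ entries lie in $(t-1,\tau]$. A visible entry above $\tau$ is a witness entry of a position with $C_{ik}>\tau$. By Lemma 2 and a Chernoff bound, w.h.p. there are $O(nD)$ such positions. □

**Theorem 2** *W.h.p. Algorithm 1 reads at most $(1+o(1))Q$ entries and runs in $O(n^2\log n+nd\log^2n)$ time.*

*Proof:* Seeding makes $o(Q)$ reads (Lemma 3), and $o(Q)$ reads are useful. The sweeps make at most $(1+o(1))Q$ other reads (Lemma 4). Checking makes $O(nDT)=o(Q)$ reads (Lemma 5).

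We keep lists of the known entries and the read positions in each row and column. To maintain $U$, we process each pair of known entries $A_{ij},B_{jk}$ once. There are $O(d(nT/D)^2)=O(n^2L)$ such pairs. To maintain $\alpha$ and $\beta$ and detect ties, we process each read position once with each known entry in its row of $A$ or column of $B$. This takes $O(QDT)=O(ndL^2)$ time.

Seeding takes $o(nd)$ further time, and each of the $O(\log L)$ sweeps takes $O(n^2)$. Checking makes $O(nDT)$ scans of lists of length $O(nT/D)$, for a total of $O(n^2L)$. □

### 3.1 Seeding

Let $r=\lceil\lambda D\rceil$, and read the first $r$ rows and the first $r$ columns of $C$. For each pair of rows $i<i'\le r$, sort the differences $C_{ik}-C_{i'k}$ for $k\le r$. Whenever two or more columns have the same difference, link together all their positions in rows $i$ and $i'$. Keep each connected component that contains a position with $C_{ik}\le2$.

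By Lemma 1(b), all positions in a component have the same witness $j$. Viewed as edges between rows and columns, they form a connected graph. So the equations $A_{ij}+B_{jk}=C_{ik}$ determine their witness entries up to one shift. Give each kept component its own label, solve its equations, and declare these entries known. Then apply the rule above until nothing changes.

**Lemma 3** *W.h.p. exactly one component is kept for each $j$, and after seeding all entries of $A$ and $B$ that are at most 2 are known. Seeding makes $o(Q)$ reads, and the components are found and solved in $o(nd)$ time.*

*Proof:* There are at most $2nr=o(Q)$ reads, and the time is $O(r^3L)=o(nd)$.

Fix $j$, a set $I$ of at most two rows, and a set $K$ of at most two columns. Call a position $(p,q)$ a *connector* if

- $p,q\le r$, with $p\notin I$ and $q\notin K$;
- $A_{pj}\le1$ and $B_{jq}\le1$;
- $C^{(j)}$ exceeds 3 at $(p,q)$, at $(i,q)$ for all $i\in I$, and at $(p,k)$ for all $k\in K$.

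We claim that w.h.p. every choice of $j,I,K$ has two connectors in different rows and different columns.

Condition on column $j$ and rows $I$ of $A$, and on row $j$ and columns $K$ of $B$. With probability $1-n^{-\omega(1)}$, the rows in $I$ and columns in $K$ are typical, and at least $\lambda/2$ values of $p$ and of $q$ meet the first two conditions. Form at least $\lambda/2$ disjoint pairs $(p,q)$ from these values.

For each pair, the third condition consists of at most five events. By Lemma 2, each has conditional probability at least $e^{-9/2}/2$. All are increasing in the remaining entries of row $p$ of $A$ and column $q$ of $B$. Increasing events of independent variables are positively correlated (Harris's inequality [8]), so each pair is a connector with probability $\Omega(1)$. Different pairs are independent. Thus fewer than two succeed with probability $e^{-\Omega(\lambda)}=n^{-\omega(1)}$. A union bound over the $O(dn^4)$ choices proves the claim.

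Taking $I=K=\varnothing$ shows that each $j$ is the witness of a position with value at most 2 in the leading $r\times r$ block. Let $(i,k)$ and $(i',k')$ be two such positions, and take a connector $(p,q)$ for $I=\{i,i'\}$ and $K=\{k,k'\}$. Then $j$ is the witness throughout $\{i,p\}\times\{k,q\}$ and $\{i',p\}\times\{k',q\}$. So both positions are in the component of $(p,q)$. Hence exactly one component is kept for $j$, and it contains every connector for $j$.

Finally, let $A_{ij}\le2$. Take two connectors $(p,q)$ and $(p',q')$ for $I=\{i\}$ and $K=\varnothing$, with $q\ne q'$. The entries $B_{jq}$ and $B_{jq'}$ are known. The positions $(i,q)$ and $(i,q')$ have been read and have witness $j$. By $(*)$, $A_{ij}$ is known. □

In particular, $a(j),b(j)\in[0,1]$ after seeding.

### 3.2 Scaling

**Lemma 4** *W.h.p., after each call Sweep$(\theta,m)$ all entries of $A$ and $B$ that are at most $\theta-1$ are known. The sweeps together make at most $(1+o(1))Q$ reads that are not useful.*

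*Proof:* By (1), $\lambda De^{t^2/2}=n\lambda/(\tau\ln D)=o(n)$. So every call satisfies $\lambda De^{\theta^2/2}\le m\le n$. The call visits a fixed band with $m$ positions in each row and column.

Fix $i$ and $j$, and condition on a typical row $i$. For each $(i,k)$ in the band, consider the event

$$B_{jk}\le1\quad\text{and}\quad C^{(j)}_{ik}>\theta.$$

These $m$ events are independent, and each has probability at least $(1-o(1))e^{-\theta^2/2}/D$. At least two of them occur, except with probability $e^{-\Omega(\lambda)}$. So w.h.p. two occur for every $i$, every $j$ and every sweep.

Suppose $A_{ij}\le\theta-1$ is still unknown after the sweep. The two positions just found have witness $j$, and their witness entries in $B$ are known by Lemma 3. Throughout the sweep both had $U_{ik}\ge C^{(j)}_{ik}>\theta$, so both have been read. This contradicts $(*)$ and proves the first claim.

It follows that at the start of each sweep all entries at most $s$ are known, where $\theta\le2s$. Suppose the sweep reads a position with $C_{ik}\le\theta$. One witness entry is at most $s$, so it is known. The other is unknown, because $U_{ik}>\theta$. Thus the read is useful.

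It remains to count the positions in the band with $C_{ik}>\theta$. By Lemma 2 and a Chernoff bound, w.h.p. each row has $(1+o(1))me^{-\theta^2/2}$ of them. The $O(\log L)$ sweeps in line 4 contribute $O(nD\lambda\log L)=o(Q)$ in total. By (1), the last sweep contributes $(1+o(1))Q$. □

### 3.3 Checking

Checking every unknown entry would cost too much. The value of $t$ is chosen so that the test in line 8 dismisses almost all of them.

**Lemma 5** *W.h.p. lines 7–9 make $O(nDT)$ calls to Check and $O(nDT)$ reads. At termination, if $A_{ij}$ is unknown, $B_{jk}\le t-1$ and $(i,k)$ is unread, then*

$$\alpha_{ij}+B_{jk}\ge U_{ik}. \tag{3}$$

*Proof:* Once (3) holds it remains true, by monotonicity. If Check$(i,j)$ was not called, then $\alpha_{ij}+B_{jk}\ge\alpha_{ij}+b(j)\ge t\ge U_{ik}$. If it was called, then $k$ was a candidate throughout the call. So the call ended by reading a position $(i,k^*)$ with $C_{ik^*}=U_{ik^*}$. By the choice of $k^*$,

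$$\alpha_{ij}\ge C_{ik^*}-B_{jk^*}=U_{ik^*}-B_{jk^*}\ge U_{ik}-B_{jk}.$$

This proves (3).

Every read in a call, except possibly the last, has $C_{ik}<U_{ik}\le t$. One witness entry is at most $t/2$, so it is known, and the other is unknown. These reads are therefore useful, and it suffices to bound the number of calls.

There are $O(nDT)$ pairs $(i,j)$ with $A_{ij}\le T$. If $A_{ij}>T$, then $C_{ik}=C^{(j)}_{ik}$ for all $k$. Suppose in this case that some $k$ satisfies

$$B_{jk}\le1\quad\text{and}\quad C^{(j)}_{ik}>t+B_{jk}. \tag{4}$$

Then $(i,k)$ has been read by the end of line 6. So $\alpha_{ij}>t$, and Check$(i,j)$ is not called.

Given a typical row $i$, the events (4) for different $k$ are independent. By Lemma 2, their common probability $\pi$ satisfies

$$\pi\ \ge\ \frac{1-O(D^{-1/4})}{D}\int_0^1e^{-(t+u)^2/2}\,du\ \ge\ \bigl(1-O(1/L)\bigr)\frac{e^{-t^2/2}}{tD}.$$

Here we used $e^{-u^2/2}\ge1-u^2/2$ and $\int_0^1e^{-tu}(1-u^2/2)\,du\ge(1-e^{-t})/t-1/t^3$. By (1),

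$$n\pi\ge\bigl(1-O(1/L)\bigr)\frac\tau t\ln D\ge\ln D-O(1).$$

So (4) fails for all $k$ with probability at most $e^{-n\pi}=O(1/D)$. The expected number of pairs $(i,j)$ for which this happens is $O(nd/D)=O(nD)$. By Markov's inequality, their number is w.h.p. at most $nDT$. □

### 3.4 Exact Factorization

Algorithm 1 can leave visible entries unknown, such as those that affect a single position. We now fill in the unknown entries so that the product is exactly $C$.

**Theorem 3** *Suppose $n^\epsilon\le d\le n$. W.h.p., with no further reads and within the time bound of Theorem 2, we can extend the known entries to an $n\times d$ matrix $X$ and a $d\times n$ matrix $Y$ with $X\otimes Y=C$.*

*Proof:* Keep the known entries, and set the unknown ones to

$$X_{ij}=\max\{\alpha_{ij},\,t-1-b(j)\},\qquad Y_{jk}=\max\{\beta_{jk},\,t-1-a(j)\}.$$

These formulas commute with the shifts, so we may again work with true values. By Theorem 1, $X\le A$ and $Y\le B$. Each value assigned to an unknown entry is at least $t-2$.

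Call a triple $(i,j,k)$ *tight* if $X_{ij}+Y_{jk}=C_{ik}$, and a *conflict* if $X_{ij}+Y_{jk}<C_{ik}$. We first show that both entries of a conflict are unknown. They cannot both be known, so suppose that only $B_{jk}$ is known.

- If $(i,k)$ has been read, then $\alpha_{ij}+B_{jk}\ge C_{ik}$ by definition.
- If $(i,k)$ is unread and $B_{jk}\le t-1$, the same inequality follows from (3).
- If $(i,k)$ is unread and $B_{jk}>t-1$, then $X_{ij}+B_{jk}>2t-3\ge t\ge C_{ik}$.

In each case the triple is not a conflict.

Call a position *large* if $C_{ik}\ge2t-4$. Conflicts occur only at large positions, and so do tight triples with two unknown entries. Since $d\le n$, we have $\tau^2\ge L$. By Lemma 2, the positions in a typical row are large independently, each with probability at most $n^{-2+o(1)}$. So w.h.p. there are at most $n^{o(1)}$ large positions, and no two share a row or a column. Each entry of $X$ or $Y$ then belongs to at most one conflict.

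We resolve each conflict by raising one of its two entries until the triple is tight. Afterwards $X\otimes Y\ge C$, with equality at every position that had a conflict. We must choose the entries to raise so that every other position keeps a tight triple. Below, tightness refers to the values before raising.

At a position without a conflict, the triple given by its witness is tight, and $X$ and $Y$ agree with $A$ and $B$ on that triple. Call such a position *exposed* if each of its tight triples contains an entry of some conflict. Only exposed positions need protection.

An exposed position has been read, by Theorem 1. It is not large, since otherwise its row and column would contain no conflict. So each of its tight triples has exactly one unknown entry. Join the position to the conflicts that contain these entries. Suppose this bipartite graph has a matching that covers all exposed positions. In each matched conflict, raise the entry that is not used by the matched position. Resolve the other conflicts arbitrarily. Then $X\otimes Y=C$.

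To see that the matching exists, send each exposed position to the conflict containing its unknown witness entry. Say $(i,k)$ is sent to $(i,j,k')$ through $X_{ij}=A_{ij}$. Then $Y_{jk'}<C_{ik'}-A_{ij}\le B_{jk'}$, so no position is sent to this conflict through $Y_{jk'}$. A second position sent through $X_{ij}$ would make $A_{ij}$ known, by $(*)$. Hence the map is injective.

There are at most $n^{1+o(1)}$ conflicts, and we find them by trying every $j$ at each large position. We find the tight triples at the other read positions from the lists of known entries, in $O(QDT)$ time. An unknown entry is in a tight triple with a known entry at no more than one read position, since two would produce a tie in $\alpha$ or $\beta$. So each conflict has degree at most two, and the Hopcroft–Karp algorithm finds the matching in $n^{3/2+o(1)}$ time. □

### 3.5 Integer Entries

Theorems 1–3 remain true if the entries are uniform on $\{0,\dots,N-1\}$ with $N\ge n^{13}$, and are scaled by $D/N$ for the analysis.

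The proof of Lemma 1 involves $O(n^4d^4)=O(n^{12})$ nonzero linear forms. Each vanishes with probability at most $1/N$, so the lemma holds with probability $1-O(1/n)$. The distribution function of an entry changes by at most $1/N$. This changes the product in Lemma 2 by a factor $1+O(d/N)$ and does not affect the Chernoff estimates. The integral in Lemma 5 becomes a left Riemann sum of a decreasing function, which is no smaller than the integral. The rest of the analysis is unchanged.

## 4 Lower Bound

By the proof of Theorem 1 there are $(2+o(1))nD\tau$ visible entries, which is smaller than $Q$ by a factor of about $\frac14\ln d$. So counting parameters does not explain the threshold. Instead we show that nearly every entry of $C$ above a level close to $t$ could be lowered, with no effect on any other entry, by changing one invisible entry of $A$.

**Theorem 4** *Fix $0<\delta<1$. Any algorithm that reads at most $(1-\delta)Q$ entries of $C$ outputs $C$ with probability $o(1)$. This holds even if the algorithm is adaptive and randomized, has unlimited time, and is given $B$.*

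*Proof:* Define $t_1$ by $n^2e^{-t_1^2/2}=(1-\delta/2)Q$, so that $t_1=\tau+o(1)$. Let $\eta=1/(DL)$ and $W=[t_1,t_1+\eta]$. Call an entry of $A$ *hidden* if it lies in $W\cup(T,D]$.

Reveal $B$, the locations of the hidden entries, and the values of all other entries of $A$. The hidden entries remain independent. Each lies in $W$ with probability

$$\rho=\frac{\eta}{\eta+D-T}\ge\frac1{dL}.$$

Let $G_{ik}$ be the minimum of $A_{ij}+B_{jk}$ over those $j$ for which $A_{ij}$ is not hidden. A hidden entry $A_{ij}$ is a *switch* for $(i,k)$ if

$$t_1+\eta+B_{jk}<G_{ik}\qquad\text{and}\qquad t_1+B_{jk'}\ge G_{ik'}\ \text{ for all }k'\ne k.$$

This condition depends only on revealed data, and no entry is a switch for two positions. For each position that has a switch, select the one with smallest $j$. Reveal all hidden entries that were not selected.

Call row $i$ *clean* if $\max_kG_{ik}\le T$ and none of its unselected entries lies in $W$. Reveal the rows that are not clean. Let $S$ be the set of positions in clean rows that have a switch.

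Given everything revealed, the entries of $C$ outside $S$ are determined. For $(i,k)\in S$, the entry $C_{ik}$ depends only on its own selected switch. It equals $G_{ik}$ with probability $1-\rho$, and otherwise has a continuous distribution below $G_{ik}$. These entries are independent, so reading some of them gives no information about the others. An algorithm that leaves at least $h$ positions of $S$ unread is therefore correct with probability at most

$$(1-\rho)^h. \tag{5}$$

Lemma 6 shows that w.h.p. $|S|\ge(1-\delta/2-o(1))Q$, so we can take $h=\delta Q/3$. Since $\rho Q=\Omega(n/D)=\Omega(n^{\epsilon/2})$, the bound (5) is $o(1)$. □

**Lemma 6** *W.h.p. $|S|\ge(1-\delta/2-o(1))Q$.*

*Proof:* We show that each row, with probability $1-o(1)$, is clean and has at least $(1-\delta/2-o(1))Q/n$ positions with a switch. By Markov's inequality, w.h.p. all but $o(n)$ rows then have this property.

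The expected number of entries of row $i$ in $W$ is $d\eta/D=1/L$. So with probability $1-o(1)$ the row is typical and has no entry in $W$. Condition on such a row. Its hidden entries are those above $T$, and there are at least $d/2$ of them. The values $G_{ik}$ are independent. For $s\le T$ we have $G_{ik}>s$ exactly when $C_{ik}>s$, so they satisfy (2).

Let

$$Z=\frac1D\sum_k\bigl(\min(G_{ik},T)-t_1\bigr)_+.$$

Using (2) and $\int_{t_1}^\infty e^{-s^2/2}\,ds\le e^{-t_1^2/2}/t_1$, we get

$$E[Z]\le(1+o(1))\frac{n\,e^{-t_1^2/2}}{Dt_1}=(1-\delta/2+o(1))\ln D.$$

The variance of $Z$ is at most $(T/D)E[Z]=o(1)$. Together with (2), Chebyshev's inequality and the fact that $t_1/L=o(1)$, this shows that the following hold with probability $1-o(1)$:

- $\max_kG_{ik}\le T$, so the row is clean;
- $Z\le(1-\delta/3)\ln D$;
- $(1-\delta/2+o(1))Q/n$ values of $k$ have $G_{ik}>t_1+2/L$.

Condition on values $G_{i1},\dots,G_{in}$ with these properties. The rows $j$ of $B$ for which $A_{ij}$ is hidden are still independent and uniform. If $G_{ik}>t_1+2/L$, each hidden entry is a switch for $(i,k)$ with probability

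$$\frac{G_{ik}-t_1-\eta}{D}\prod_{k'\ne k}\Bigl(1-\frac{(G_{ik'}-t_1)_+}{D}\Bigr)\ \ge\ \frac{e^{-(1+o(1))Z}}{LD}\ \ge\ D^{-2+\delta/4}.$$

There are at least $D^2/2$ independent trials. So $(i,k)$ has no switch with probability at most $\exp(-D^{\delta/4}/2)$. A union bound over $k$ completes the proof. □

**Corollary 1** *If the positions to be read are fixed in advance and omit a fraction $\gamma$ of $C$, then any algorithm fails to output $C$ with probability at least $\gamma-o(1)$.*

*Proof:* Construct $S$ with $\delta=1/2$. Its distribution is invariant under permutations of the rows and of the columns. Given that $|S|\ge Q/2$, which holds w.h.p., the unread fraction of $S$ therefore has mean $\gamma$. This fraction is at least $1/L$ with probability at least $\gamma-1/L$. In that case (5) applies with $h=Q/(2L)$ and is $o(1)$. □

## 5 Conclusion

The sparsity that makes a random min-sum product easy to compute also makes it easy to invert. For uniform factors with $n^\epsilon\le d\le n^{2-\epsilon}$, recovering the product takes $(1+o(1))Q$ adaptive reads, and knowing one factor in advance does not reduce this number to first order. The same reads reveal almost all visible entries of both factors.

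Our results are asymptotic, and we have not tested the algorithm experimentally. It relies on exact ties, so the main open question is how much noise or rounding in $C$ an efficient method can tolerate. We also leave open exact factorization that extends the recovered entries when $d>n$, and recovery of the potentials of a longer chain from $A_1\otimes\cdots\otimes A_m$.
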